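\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Sharp Poincar\'e Constants for Gradient-free\\ Riemannian Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convergence rate of the gradient-free Riemannian Langevin dynamic of Baptista and Zahm. They bound its Poincar\'e constant by the supremum $\Omega$ of the ratio between the target and its Gaussian approximation. For mixtures of $N$ unit Gaussians in $\R^d$ with spread $h$, they deduce the bound $e^{N/2}(1+h^2)^{d/2}$. We improve the first bound to $(1+\Omega)/2$ and to $(2+o(1))\Omega/\ln\Omega$, where the constant $2$ is optimal. We replace the second by the exact worst case, up to universal constants, for all $N$, $d$ and $h$. The true growth in $h$ is slower than their bound, but the exponential dependence on $N$ and on $\min\{d,N-1\}$, which was believed to come from the proof, is real. For two modes on the line, the constant stays below $3/2$ at every separation. The main tool is a dimension-free two-sided formula for the contribution of one Gaussian component.
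\end{abstract}

\section{Introduction}

Langevin dynamics underlie many algorithms for sampling a probability density $\mu$ on $\R^d$. When $\mu$ has well separated modes, their relaxation time is exponentially large in the height of the barriers. One remedy is a position-dependent diffusion matrix $W$, that is, a Riemannian metric. Optimal metrics are studied in \cite{CTZ,LPRSS}, but they are hard to compute. A cheaper option is to change the clock of a simple diffusion \cite{RS,ERY,BV,GNZZ}, which can also remove the need for gradients of $\mu$.

Baptista and Zahm \cite{BZ} build their Gradient-free Riemannian Langevin Sampler (GRiLS) on the metric $W_\mu=\frac{\nu}{\mu}\Sigma$, where $m$ and $\Sigma$ are the mean and covariance of $\mu$ and $\nu=\cN(m,\Sigma)$. The associated dynamic is
\begin{equation}\label{eq:dyn}
 \d X_t=-\frac{\nu(X_t)}{\mu(X_t)}(X_t-m)\d t+\sqrt{2\frac{\nu(X_t)}{\mu(X_t)}\Sigma}\,\d B_t .
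\end{equation}
Its chi-square divergence from $\mu$ decays at the rate $2/C(\mu)$. Here $C(\mu)=C(\mu,W_\mu)$ is the best constant in the Poincar\'e inequality
\begin{equation}\label{eq:PI}
 \Var_\mu(f)\le C(\mu)\int\|\nabla f\|_\Sigma^2\,\d\nu ,\qquad \|v\|_A^2=v^\top Av .
\end{equation}
The main estimate of \cite{BZ}, their Proposition 1, is
\begin{equation}\label{eq:BZ1}
 1\le C(\mu)\le\Omega:=\sup\frac{\mu}{\nu}.
\end{equation}
They apply it to the class $\mathcal M(N,d,h)$ of mixtures $\frac1N\sum_{i=1}^N\cN(m_i,I_d)$ with $\|m_i-m\|\le h$ for all $i$, and obtain
\begin{equation}\label{eq:BZ2}
 C^*(N,d,h):=\sup_{\mu\in\mathcal M(N,d,h)}C(\mu)\le e^{N/2}(1+h^2)^{d/2}.
\end{equation}
They expect that the exponential dependence on $N$ and $d$ is caused only by the use of \eqref{eq:BZ1}.

To our knowledge, \eqref{eq:BZ1} and \eqref{eq:BZ2} are the best bounds available. The argument behind them is the comparison of Holley and Stroock \cite{HS}. The closest other results also depend on the supremum of a density ratio. They are the spectral gap bounds of \cite{ERY}, for a uniform reference on a bounded domain, and the chi-square rate of \cite{GNZZ}, for a general reference. Inequalities with two measures such as \eqref{eq:PI} can be characterized by the capacities of all sets \cite{Mazya}, but that criterion does not evaluate the constant.

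In this work, we replace $\Omega$ by a family of operator norms which measure the ratio $\mu/\nu$ after smoothing at each scale. This improves \eqref{eq:BZ1} for every target with $1<\Omega<\infty$. For a Gaussian component the norms are explicit, and they determine its contribution to $C(\mu)$ with no loss in the dimension. From this we obtain our main result, Theorem~\ref{thm:worst}, which gives $C^*(N,d,h)$ up to universal constants for all values of the three parameters. For instance, if $h\ge N$ and $r=\min\{d,N-1\}$, then
\begin{equation}\label{eq:largeh}
 C^*(N,d,h)\asymp\frac{e^{N/2}}{N^{3/2}}\times
 \begin{cases}
 1&r=1,\\
 \sqrt N\,\ln(eh/N)&r=2,\\
 h\ln N&r=3,\\
 r^{-(r+1)/2}\,h^{r-2}&r\ge4.
 \end{cases}
\end{equation}
Throughout, $A\lesssim B$ means $A\le cB$ for a universal constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Table~\ref{tab} compares the results with those of \cite{BZ}.

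\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|p{0.25\textwidth}|p{0.17\textwidth}|p{0.48\textwidth}|}
\hline
\textbf{Target}&\textbf{Bound in \cite{BZ}}&\textbf{Present paper}\\ \hline
Any density&$\Omega$&$(1+\Omega)/2$, and the optimal $(2+o(1))\Omega/\ln\Omega$ (Theorem~\ref{thm:general})\\ \hline
$\frac12\cN(-h,1)+\frac12\cN(h,1)$&$e\sqrt{1+h^2}$&$1.497\ldots$, attained as $h\to\infty$ (Proposition~\ref{prop:two})\\ \hline
$N$ Gaussians, equal weights, any covariances&$\Omega$&Two-sided formula, within a factor $\mathcal O(N)$ (Theorem~\ref{thm:mix})\\ \hline
$\mathcal M(N,d,h)$&$e^{N/2}(1+h^2)^{d/2}$&Worst case up to universal constants (Theorem~\ref{thm:worst})\\ \hline
\end{tabular}
\caption{Bounds on the Poincar\'e constant $C(\mu)$}\label{tab}
\end{table}

Several classical ideas enter the proofs. Writing the constant as an operator norm is the Birman--Schwinger principle \cite{ReedSimon}; see \cite{AFGNR} for its use with a Gaussian potential in dimension two. Controlling a potential by hypercontractivity goes back to Nelson \cite{Nelson}, and the order $\Omega/\ln\Omega$ can also be reached through the logarithmic Sobolev inequality \cite{Gross}. The operator in Proposition~\ref{prop:profile} is a shifted harmonic transfer operator, whose diagonalization is standard \cite{Helffer}. We sum over scales by almost orthogonality, in the manner of Cotlar and Stein \cite{Stein}.

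Section~\ref{sec:general} treats general targets and the two-mode example of \cite{BZ}. Section~\ref{sec:mix} treats Gaussian mixtures, and Section~\ref{sec:concl} discusses what remains open. The two longer proofs are in Appendices~\ref{app:bump} and~\ref{app:worst}.

\section{General Target Densities}\label{sec:general}

Let $\mu$ be a positive probability density with finite covariance. Inequality \eqref{eq:PI} is invariant under affine changes of variables. In the proofs we therefore use \emph{whitened} coordinates, in which $m=0$, $\Sigma=I_d$, and $\nu$ is the standard Gaussian density $\gamma$. Norms of functions and operators refer to $L^2(\gamma)$. Let $\Pi_k$ be the orthogonal projection onto the span of the Hermite polynomials of degree $k$. Then
$$
 \cE(f):=\int\|\nabla f\|^2\d\gamma=\sum_{k\ge1}k\|\Pi_kf\|^2 .
$$
We will use the following test functions. If $g$ is smooth with compact support $S$ and $f=g/\sqrt\gamma$, then differentiation and the Cauchy--Schwarz inequality give
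\begin{equation}\label{eq:test}
 \cE(f)=\int\big\|\nabla g+\tfrac12xg\big\|^2\d x,\qquad
 \Var_\mu(f)\ge(1-\mu(S))\int g^2\,\frac{\mu}{\gamma}\,\d x .
\end{equation}

\subsection{Smoothing the Density Ratio}

For $s\in[0,1]$, let $\theta=\theta(s)=\frac{1-s}{1+s}$ and
$$
 Q_sf(x)=\E\big[f(\theta x+\sqrt{1-\theta^2}\,\xi)\big],\qquad\xi\sim\cN(0,I_d).
$$
This is the Ornstein--Uhlenbeck semigroup, and $Q_s=\sum_{k\ge0}\theta^k\Pi_k$; see \cite{BGL}. Nelson's hypercontractivity theorem \cite{Nelson} states that $Q_s^{1/2}$ is a contraction from $L^2(\gamma)$ to $L^q(\gamma)$ for $q=1+1/\theta=2/(1-s)$. For a function $\rho\ge0$, we define its \emph{profile} by
$$
 \Lambda_\rho(s)=\sup_{\|g\|=1}\int(Q_s^{1/2}g)^2\rho\,\d\gamma .
$$
The profile is nondecreasing in $\rho$ and nonincreasing in $s$, and $\Lambda_\rho(0)=\|\rho\|_\infty$. When $\rho$ is bounded,
$$
 \Lambda_\rho(s)=\|A_s\|,\qquad\text{where } A_s=\sqrt\rho\,Q_s\sqrt\rho .
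$$

\begin{theorem}\label{thm:general}
Let $\Lambda$ be the profile of $\mu/\nu$ in whitened coordinates. Then $\Lambda(s)\le\|\mu/\nu\|_{L^{1/s}(\nu)}$ and, for every $\sigma\in[0,1)$,
\begin{equation}\label{eq:master}
 C(\mu)\le\frac{1+\Lambda(\sigma)}2+2\int_0^\sigma\frac{\Lambda(s)}{1-s^2}\,\d s .
\end{equation}
In particular, if $1<\Omega<\infty$, then
\begin{equation}\label{eq:Omega}
 C(\mu)\le\min\Big\{\frac{1+\Omega}2\ ,\ \frac{2\Omega}{\ln\Omega}+\frac{6\Omega}{(\ln\Omega)^3}+\sqrt\Omega\Big\}.
\end{equation}
There is a sequence of Gaussian mixtures on $\R$ for which $\Omega\to\infty$ and $C(\mu)\sim2\Omega/\ln\Omega$.
\end{theorem}

\begin{proof}
Let $\rho=\mu/\gamma$. H\"older's inequality and Nelson's theorem give
$$
 \int(Q_s^{1/2}g)^2\rho\,\d\gamma\le\|Q_s^{1/2}g\|_{2/(1-s)}^2\|\rho\|_{1/s}\le\|g\|^2\|\rho\|_{1/s},
$$
which is the first claim.

Suppose that $\rho$ is bounded and let $R=\sum_{k\ge1}\Pi_k/k$. We can write $f-\Pi_0f=R^{1/2}g$ with $\|g\|^2=\cE(f)$, so
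$$
 \Var_\mu(f)\le\int(f-\Pi_0f)^2\rho\,\d\gamma\le\|\sqrt\rho R\sqrt\rho\|\,\cE(f).
$$
Since $(\ln\theta)'=-2/(1-s^2)$, we have $\frac1k=\frac1k\theta(\sigma)^k+2\int_0^\sigma\frac{\theta(s)^k}{1-s^2}\d s$ for $k\geq1$. Comparing eigenvalues gives
$$
 R\preceq\frac12\Pi_1+\frac12Q_\sigma+2\int_0^\sigma\frac{Q_s}{1-s^2}\,\d s .
$$
Because $\mu$ and $\gamma$ have the same second moments, $\|\sqrt\rho\,\Pi_1\sqrt\rho\|=\sup_{\|v\|=1}\int(v^\top x)^2\rho\,\d\gamma\le1$. This proves \eqref{eq:master}. If $\rho$ is unbounded, we apply the same estimate of $\int(f-\Pi_0f)^2\rho\,\d\gamma$ to $\min\{\rho,M\}$ and let $M\to\infty$.

The choice $\sigma=0$ gives the first bound in \eqref{eq:Omega}. For the second, take $\sigma=1/2$ and use $\|\rho\|_{1/s}\le\Omega^{1-s}$ and $(1-s^2)^{-1}\le1+\frac43s^2$. Extending the integral to $(0,\infty)$ gives the result.

For the last claim, take $\mu=\frac1{n+1}\cN(h,1)+\frac n{n+1}\cN(-h/n,1)$ with $h=n^{3/4}$ and $n\to\infty$. The mean is $0$ and the variance is $1+b$, where $b=\sqrt n$. In whitened coordinates, the first component contributes
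$$
 \frac{\sqrt{1+b}\,e^{n/2}}{n+1}\,e^{-b(x-z)^2/2},\qquad z=(n+\sqrt n)^{1/2},
$$
to $\rho$, and the second contributes at most $\sqrt{1+b}\,e^{1/(2n)}$. Hence $\ln\Omega\sim n/2$, and $\rho\sim\Omega$ uniformly on the interval $|x-z|\le n^{-3/8}$. The $\mu$-measure of this interval tends to $0$ by Chebyshev's inequality. Apply \eqref{eq:test} to $g(x)=g_0(n^{3/8}(x-z))$, with a fixed $g_0\neq0$ supported in $[-1,1]$. Then $\cE(f)\sim\frac n4\int g^2\d x$, and therefore $C(\mu)\ge(1-o(1))4\Omega/n\sim2\Omega/\ln\Omega$.
\end{proof}

\subsection{Two Modes in Dimension One}

The guiding example of \cite{BZ} is $\mu_h=\frac12\cN(-h,1)+\frac12\cN(h,1)$, for which they show that $C(\mu_h)$ grows at most linearly in $h$. In fact it is bounded, and its supremum can be computed.

\begin{proposition}\label{prop:two}
We have
$$
 \sup_{h\ge0}C(\mu_h)=\lim_{h\to\infty}C(\mu_h)=C_\infty:=\sqrt{\frac\pi2}\int_0^1e^{u^2/2}\d u=1.497\ldots
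$$
\end{proposition}

\begin{proof}
After whitening, $\mu_h$ is the law of $c\varepsilon+\sigma\xi$, where $\sigma=(1+h^2)^{-1/2}$, $c=h\sigma$, and $\varepsilon$ is a uniform sign independent of $\xi\sim\cN(0,1)$. Conditioning on $\xi$ gives
$$
 \Var_{\mu_h}(f)=\frac{c^2}4\,\E\Big(\int_{-1}^1f'(cu+\sigma\xi)\d u\Big)^2+\Var\Big(\frac{f(c+\sigma\xi)+f(-c+\sigma\xi)}2\Big).
$$
For the first term, we use Cauchy--Schwarz with the weight $\gamma(u)$ and the identity $C_\infty=\frac14\int_{-1}^1\d u/\gamma(u)$. We also use that $(U,cU+\sigma\xi)$ is exchangeable when $U\sim\cN(0,1)$ is independent of $\xi$. For the second term, we use the Gaussian Poincar\'e inequality and Jensen's inequality. With $\rho=\mu_h/\gamma$ and $q(x)=\mathbb P(|cx+\sigma\xi|>1)$, this gives
$$
 \Var_{\mu_h}(f)\le\int f'^2\big(c^2C_\infty(1-q)+\sigma^2\rho\big)\d\gamma .
$$
It thus suffices to show that $\sigma^2\rho\le C_\infty(q+\sigma^2(1-q))$ pointwise.

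Let $t_\pm=(1\pm cx)/\sigma$ and $J=\gamma(t_+)+\gamma(t_-)$. Then $\rho=J/(2\sigma\gamma(1))$, and $2\gamma(1)C_\infty\ge\frac76e^{-1/2}>2^{-1/2}$. So it is enough to prove
\begin{equation}\label{eq:J}
 \sqrt2\,\sigma J\le q+\sigma^2(1-q).
\end{equation}
By Cauchy--Schwarz, $J=\E[\xi(\one_{\xi>t_-}-\one_{\xi<-t_+})]\le\sqrt q$. If $q\le1/2$, the right side of \eqref{eq:J} is at least $q+\sigma^2/2\ge\sigma\sqrt{2q}$, so \eqref{eq:J} holds. If $q\ge1/2$, it is at least $(1+\sigma^2)/2\ge\sigma$. Since $t_++t_-\ge2$, we have $J\le\gamma(0)+\gamma(1)<2^{-1/2}$, and \eqref{eq:J} holds again. Hence $C(\mu_h)\le C_\infty$.

Finally, let $f(0)=0$ and $f'=\one_{[-1,1]}/\gamma$. Then $\cE(f)=4C_\infty$, and $\Var_{\mu_h}(f)\to f(1)^2=4C_\infty^2$ as $h\to\infty$.
\end{proof}

\section{Gaussian Mixtures}\label{sec:mix}

To treat the components of a mixture separately, we introduce, for bounded $\rho\ge0$,
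$$
 T(\rho)=\sup_{f\neq0}\frac{\int f^2\rho\,\d\gamma}{\|f\|_*^2},\qquad\|f\|_*^2=\|f\|^2+2\cE(f).
$$
This quantity is monotone, positively homogeneous and subadditive in $\rho$. Applying the definition to $f-\Pi_0f$ gives
\begin{equation}\label{eq:CT}
 C(\mu)\le3\,T(\mu/\gamma).
\end{equation}
Moreover, $T(\rho)$ is the norm of $\sqrt\rho\,(\sum_{k\geq0}\Pi_k/(2k+1))\sqrt\rho$. The inequalities $(1-s)^2\le\theta(s)\le e^{-2s}$ give $1\le(2k+1)\int_0^1\theta^k\d s\le\frac32$. Therefore
\begin{equation}\label{eq:TA}
 \frac23\Big\|\int_0^1A_s\,\d s\Big\|\le T(\rho)\le\Big\|\int_0^1A_s\,\d s\Big\|\le\int_0^1\Lambda_\rho(s)\,\d s .
\end{equation}

\subsection{A Single Component}

Up to a rotation and a constant factor, a bounded ratio between a Gaussian density and $\gamma$ has the form
\begin{equation}\label{eq:bump}
 \rho(x)=\exp\Big(-\frac12\sum_{j=1}^db_j(x_j-z_j)^2\Big),\qquad b_1\ge\dots\ge b_d\ge0 .
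\end{equation}
We set $b_j=0$ for $j>d$. For $b\ge0$ and $0<s\le1$, let
\begin{equation}\label{eq:psi}
 \psi(b,s)=\ln\frac{\sqrt{1+bs}+\sqrt{s^2+bs}}{1+s}=\frac12\int_0^b\frac{\d u}{\sqrt{(1+us)(1+u/s)}} .
\end{equation}
The two expressions vanish at $b=0$ and have the same derivative in $b$. They show that $\psi$ is nondecreasing in each variable, and that
\begin{equation}\label{eq:psibounds}
 \sqrt{1+bs}\le e^{\psi(b,s)}\le2\sqrt{1+bs},\qquad\psi(b,s)\le\sqrt{bs}.
\end{equation}

\begin{proposition}\label{prop:profile}
The profile of \eqref{eq:bump} is $\Lambda_\rho(s)=\prod_j\lambda(s;b_j,z_j)$, where
$$
 \lambda(s;b,z)=\exp\Big(-\psi(b,s)-\frac{z^2}2\frac{bs}{b+s}\Big).
$$
In dimension one, $A_s$ has a top eigenfunction $F/\sqrt\rho$, where $F(x)=e^{-ax^2/2+wx}$ and $a\ge b$.
\end{proposition}

\begin{proof}
The operator $A_s$ is a tensor product, so we may take $d=1$. Let $v=1-\theta^2=4s/(1+s)^2$ and $\delta=1+av$. A Gaussian integration gives
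$$
 Q_sF(x)=\delta^{-1/2}\exp\Big(\frac{-a\theta^2x^2+2w\theta x+w^2v}{2\delta}\Big).
$$
Thus $\rho\,Q_sF$ is a multiple of $F$ when $a=b+a\theta^2/\delta$ and $w=bz+w\theta/\delta$. The first equation is equivalent to $\delta+\theta^2/\delta=1+\theta^2+bv$. Put $X=\sqrt{1+bs}$ and $Y=\sqrt{s^2+bs}$. Since $X^2-Y^2=1-s^2$, both equations hold for
$$
 \delta=\Big(\frac{X+Y}{1+s}\Big)^2=e^{2\psi(b,s)},\qquad w=bz\,\frac{X+Y}{2Y}.
$$
We have $\delta\ge1$, hence $a\ge0$, and then $a\ge b$. Since $w^2v/\delta=b^2z^2/(b+s)$, the multiple is $\delta^{-1/2}\exp(\frac{w^2v}{2\delta}-\frac{bz^2}2)=\lambda(s;b,z)$. So $F/\sqrt\rho\in L^2(\gamma)$ is a positive eigenfunction of $A_s$. The kernel of $A_s$ is positive and symmetric, and the Schur test shows that the eigenvalue is $\|A_s\|$.
\end{proof}

The last inequality in \eqref{eq:TA} adds up the contributions of all scales. The next result shows that one scale suffices, provided that we insert a logarithm which involves only the second largest eigenvalue.

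\begin{proposition}\label{prop:bump}
For every $d$ and every $\rho$ of the form \eqref{eq:bump},
$$
 T(\rho)\asymp\sup_{0<s\le1}s\ln(e+b_2s)\,\Lambda_\rho(s).
$$
\end{proposition}

The proof is in Appendix~\ref{app:bump}.

\subsection{Arbitrary Mixtures}

For a nonincreasing sequence $b=(b_j)$ of nonnegative numbers with finitely many nonzero terms, define
\begin{equation}\label{eq:G}
 G_b(s)=s\ln(e+b_2s)\prod_j\sqrt{1+b_j}\;e^{-\psi(b_j,s)},\qquad0<s\le1.
\end{equation}

\begin{theorem}\label{thm:mix}
Let $\mu=\sum_{i=1}^N\omega_i\mu_i$, with $\mu_i=\cN(m_i,\Sigma_i)$, $\Sigma_i\succ0$ and $\omega_i>0$. If $\Omega=\infty$, then $C(\mu)=\infty$. Otherwise, the eigenvalues $b^i=(b^i_1\ge\dots\ge b^i_d)$ of $\Sigma_i^{-1}\Sigma-I_d$ are nonnegative, and
\begin{equation}\label{eq:mix}
 \big(\min_i\omega_i\big)\max_i\Gamma_i\ \lesssim\ C(\mu)\ \lesssim\ \sum_{i=1}^N\omega_i\Gamma_i ,
\end{equation}
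where
$$
 \Gamma_i=\sup_{0<s\le1}G_{b^i}(s)\exp\Big(\frac{1-s}2\,\|m_i-m\|^2_{(\Sigma-(1-s)\Sigma_i)^{-1}}\Big).
$$
\end{theorem}

\begin{proof}
Fix $i$ and write $b=b^i$. Choose whitened coordinates in which $\mu_i$ has mean $a$ and a diagonal covariance, with entries $1/(1+b_j)$. Then
$$
 \rho_i(x):=\frac{\mu_i(x)}{\gamma(x)}=\prod_j\sqrt{1+b_j}\,\exp\Big(\frac{x_j^2-(1+b_j)(x_j-a_j)^2}2\Big).
$$
This is unbounded exactly when, for some $j$, either $b_j<0$ or $b_j=0\neq a_j$. In that case $\rho_i$ grows at least exponentially along a half-axis. Translate a fixed $g$ by a distance $t$ along this half-axis in \eqref{eq:test}. The energy is $\mathcal O(t^2)$ and the variance grows at least exponentially, so $C(\mu)=\infty$.

Assume now that all the $\rho_i$ are bounded. Then $\rho_i$ is $\Omega_i$ times the function \eqref{eq:bump}, with
\begin{equation}\label{eq:zOmega}
 z_j=\frac{(1+b_j)a_j}{b_j},\qquad\Omega_i=\prod_j\sqrt{1+b_j}\,\exp\Big(\frac{(1+b_j)a_j^2}{2b_j}\Big),
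\end{equation}
where $0/0=0$. Proposition~\ref{prop:profile} gives
\begin{equation}\label{eq:Lambdai}
 \Lambda_{\rho_i}(s)=\Big(\prod_j\sqrt{1+b_j}\,e^{-\psi(b_j,s)}\Big)\exp\Big(\frac{1-s}2\sum_j\frac{(1+b_j)a_j^2}{b_j+s}\Big).
\end{equation}
The last sum is the squared norm in the definition of $\Gamma_i$. By Proposition~\ref{prop:bump},
\begin{equation}\label{eq:TGamma}
 T(\rho_i)\asymp\Gamma_i .
\end{equation}
The upper bound in \eqref{eq:mix} follows from \eqref{eq:CT} and subadditivity.

For the lower bound, let $Z=x_1-a_1$. Since $\E_\mu[Z^2]\ge1$, some component $\mu_l$ satisfies $\E_{\mu_l}[Z^2]\ge1$. Every Gaussian variable satisfies $\E[Z^4]\le3\E[Z^2]^2$, so the Paley--Zygmund inequality gives $\mu_l(|Z|\ge\frac12)\ge\frac3{16}$. After changing the sign of $Z$ if necessary, we have $\mu_l(Z\ge\frac12)\ge\frac3{32}$, while $\mu_i(Z\le0)=\frac12$. Let $\pi=\frac12(\mu_i+\mu_l)$ and $\chi=\min\{Z_+,1\}$. Then $\Var_\pi(\chi)\gtrsim1$. For smooth compactly supported $f$, the identity $\E_\pi[f]\chi=f\chi-(f-\E_\pi[f])\chi$ yields
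$$
 |\E_\pi[f]|\Var_\pi(\chi)^{1/2}\le\Var_\pi(f\chi)^{1/2}+\Var_\pi(f)^{1/2}.
$$
With $\omega=\min_k\omega_k$, we have $\mu\ge\omega\pi$ and hence $\Var_\pi\le\Var_\mu/\omega$. Since $\cE(f\chi)\le2\|f\|_*^2$, we conclude that
$$
 \int f^2\d\mu_i\le2\Var_\pi(f)+2\E_\pi[f]^2\lesssim\frac{C(\mu)}\omega\|f\|_*^2 .
$$
So $\omega T(\rho_i)\lesssim C(\mu)$, and \eqref{eq:TGamma} completes the proof.
\end{proof}

For equal weights, the two sides of \eqref{eq:mix} differ by a factor of at most $N$, whatever the dimension, the means and the covariances.

\begin{remark}[Separating a fixed configuration]
Fix the weights, and let $\Sigma_i=I_d$ and $m_i=h\bar m_i$, where the $\bar m_i$ are fixed and their affine span has dimension $p\ge1$. Exactly $p$ eigenvalues $b_j$ are nonzero, and they are proportional to $h^2$. The exponential in $\Gamma_i$ lies between $1$ and $e^{1/(2\omega_i)}$. By \eqref{eq:psibounds} and \eqref{eq:mix}, as $h\to\infty$ the constant $C(\mu)$ has order $1$ if $p=1$, order $\ln h$ if $p=2$, and order $h^{p-2}$ if $p\ge3$. These are the familiar orders of the inverse capacity of a ball of radius $1/h$ in $\R^p$ \cite{Mazya}. In comparison, $\Omega$ has order $h^p$.
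\end{remark}

\subsection{The Worst Case}

We can now state the optimal form of \eqref{eq:BZ2}.

\begin{theorem}\label{thm:worst}
Let $N\ge2$, $d\ge1$ and $h>0$. Put $r=\min\{d,N-1\}$, $\kappa=N+N^2/h^2$,
$$
 \Delta=\Big(1+\frac{h^2}N\Big)^{1/2}\Big(1+\frac{h^2}r\Big)^{(r-1)/2},
$$
and
$$
 \Theta=\begin{cases}
 \big[\kappa(\kappa+h^2/N)\big]^{-1/2}&r=1,\\[3pt]
 \big[(\kappa+h^2)(\kappa+h^2/N)\big]^{-1/2}\,\ln\big(e+\frac{h^2}{N\kappa}\big)&r=2,\\[3pt]
 (\kappa+h^2)^{-1}\,\ln\big(e+\frac{h^2}{\kappa+h^2/N}\big)&r=3,\\[3pt]
 (\kappa+rh^2)^{-1}&r\ge4.
 \end{cases}
$$
Then, with constants independent of $N$, $d$ and $h$,
\begin{equation}\label{eq:worst}
 C^*(N,d,h)\asymp1+\frac{e^{N/2}}N\,\Delta\,\Theta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:worst}. The worst case is reached, up to a constant, by placing one mode alone on an axis and spreading the others evenly in the orthogonal directions. When $h\ge N$, we have $\kappa\asymp N$ and $\Delta\asymp N^{-1/2}r^{-(r-1)/2}h^r$, and \eqref{eq:worst} reduces to \eqref{eq:largeh}.

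\begin{remark}[The exponential factors]
By \eqref{eq:largeh}, the rate $1/2$ in $e^{N/2}$ cannot be lowered, even in dimension one. The growth in $d$ is also exponential for $d\le N-1$ and large $h$, and it stops at $d=N-1$. So the expectation stated in \cite{BZ} holds for the directions orthogonal to the means and fails for the others.
\end{remark}

\begin{remark}[Log-concave mixtures]
For $h\le1$, \eqref{eq:worst} reads $C^*(N,d,h)\asymp1+h^2e^{N/2}/N^3$ in every dimension. If $h\le1/2$, every $\mu\in\mathcal M(N,d,h)$ satisfies $-\mathrm{Hess}\ln\mu\succeq(1-h^2)I_d\succeq\frac34I_d$. The constant metric $W=\Sigma\succeq I_d$ then has a Poincar\'e constant of at most $4/3$, by the Bakry--\'Emery criterion \cite{BGL}. On such targets, \eqref{eq:dyn} can be slower than the usual preconditioned Langevin dynamic by a factor exponential in $N$.
\end{remark}

\section{Discussions and Conclusions}\label{sec:concl}

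We have determined the worst Poincar\'e constant of the dynamic \eqref{eq:dyn}, asymptotically in terms of $\Omega$ and up to universal constants on $\mathcal M(N,d,h)$. The metric $W_\mu$ handles separation better than was known: for a fixed configuration of collinear modes, the constant stays bounded as they move apart. Its weakness comes from moment matching, which allows a mode of weight $1/N$ to sit about $\sqrt N$ standard deviations away from the center of $\nu$. This supports the suggestion in \cite{BZ} to consider other reference densities.

Two questions remain open. For an individual mixture with equal weights, Theorem~\ref{thm:mix} leaves a factor of order $N$, which reflects how the components interact. Also, our results concern the continuous-time dynamic. They do not give the spectral gap of the Metropolis-adjusted GRiLS chain at a fixed step size.

\appendix

\section{Proof of Proposition~\ref{prop:bump}}\label{app:bump}

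Write $\Lambda=\Lambda_\rho$, $\ell(s)=\ln(e+b_2s)$ and $M=\sup_{0<s\le1}s\ell(s)\Lambda(s)$. By \eqref{eq:TA}, we must show that $\|\int_0^1A_s\d s\|\asymp M$.

\paragraph{Lower bound.}
Fix $\sigma\in(0,1]$. Let $A_s^j$ be the factor of $A_s$ in the coordinate $j$, and let $\phi_j$ be the normalized top eigenfunction of $A_\sigma^j$. Let $s\le\sigma$. Since $A_s^j\succeq A_\sigma^j$, we have $\langle\phi_j,A_s^j\phi_j\rangle\ge\lambda(\sigma;b_j,z_j)$.

We need more for $j\le2$. Let $F$ be the function given by Proposition~\ref{prop:profile} at $\sigma$. Up to a factor independent of $s$, the number $\langle\phi_j,A_s^j\phi_j\rangle$ equals
$$
 \langle F,Q_sF\rangle=\big[(1+a(1+\theta))(1+a(1-\theta))\big]^{-1/2}\exp\Big(\frac{w^2(1+\theta)}{1+a(1+\theta)}\Big),\qquad\theta=\theta(s).
$$
To see this, write the left side as $\E[F(X)F(Y)]$ for standard Gaussians with correlation $\theta$, and use the independence of $X+Y$ and $X-Y$. The exponential is nonincreasing in $s$. Moreover $1\le1+\theta\le2$, $s\le1-\theta\le2s$ and $a\ge b_j\ge b_2$. Hence
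$$
 \frac{\langle\phi_j,A_s^j\phi_j\rangle}{\lambda(\sigma;b_j,z_j)}\ge\frac12\sqrt{\frac{1+a\sigma}{1+as}}\ge\frac12\sqrt{\frac{1+b_2\sigma}{1+b_2s}} .
$$
Testing with $\bigotimes_j\phi_j$, and recalling that $b_2=0$ if $d=1$, we obtain
\begin{align*}
 \Big\|\int_0^1A_s\d s\Big\|
 &\ge\frac{\Lambda(\sigma)}4\int_0^\sigma\frac{1+b_2\sigma}{1+b_2s}\,\d s\\
 &\ge\frac{\sigma\Lambda(\sigma)}4\max\{1,\ln(1+b_2\sigma)\}\ge\frac{\sigma\ell(\sigma)\Lambda(\sigma)}8 .
\end{align*}

\paragraph{Upper bound.}
Let $s_j=\min\{1,1/b_j\}$. We split $(0,1]$ into $(0,s_2]$, $(s_2,s_3]$ and $(s_3,1]$; the last two intervals may be empty. On $(s_3,1]$, we apply \eqref{eq:psibounds} to the first three factors of $\Lambda$ and monotonicity to the others. This gives $\Lambda(s)\lesssim(s_3/s)^{3/2}\Lambda(s_3)$, so $\int_{s_3}^1\Lambda(s)\d s\lesssim s_3\Lambda(s_3)\le M$.

Let $I$ be one of the first two intervals. We have $\int_IA_s\d s=\mathcal V\mathcal V^*$, where $\mathcal V$ maps a square-integrable family $(g_s)_{s\in I}$ of functions to $\int_I\sqrt\rho\,Q_s^{1/2}g_s\,\d s$. Moreover,
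$$
 \|\mathcal Vg\|^2\le\int_I\int_IK(s,t)\|g_s\|\|g_t\|\,\d s\,\d t,\qquad K(s,t)=\|Q_s^{1/2}\rho\,Q_t^{1/2}\| .
$$
So it suffices to bound the norm of the symmetric kernel $K$ on $L^2(I)$. This kernel is a product $\prod_jK_j$ over the coordinates. Let $s\le t\le s_3$. Since $\|Q_s^{1/2}\|\le1$, Proposition~\ref{prop:profile} applied to $\rho^2$ gives
\begin{equation}\label{eq:Kj}
 K_j\le\lambda(t;2b_j,z_j)^{1/2}=\exp\Big(-\frac12\psi(2b_j,t)-\frac{z_j^2}2\frac{b_jt}{2b_j+t}\Big).
\end{equation}

Suppose that $j\ge3$, so that $b_jt\le1$. For $0\le u\le b_j$, we have $(1+2ut)(1+2u/t)\le1+8u/t$. Hence, by \eqref{eq:psi},
$$
 \frac12\psi(2b_j,t)=\frac12\int_0^{b_j}\frac{\d u}{\sqrt{(1+2ut)(1+2u/t)}}\ge\psi(b_j,t/8).
$$
Therefore $K_j\le\lambda(t/8;b_j,z_j)$.

Suppose that $j\le2$, and view $K_j$ as a function of $z=z_j$. Under the unitary map $f\mapsto f\sqrt\gamma$ onto $L^2(\d x)$, the operator defining $K_j$ has a kernel $c\,e^{-q(x,y,z)}$, where $c>0$ and $q$ is a quadratic form. The operator is Hilbert--Schmidt, so $q(x,y,0)$ is positive definite. Completing the square gives
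$$
 q(x,y,z)=q(x-\alpha z,y-\alpha'z,0)+\eta z^2/2
$$
for some real $\alpha,\alpha',\eta$. Translations are unitary on $L^2(\d x)$, so $K_j(z)=K_j(0)e^{-\eta z^2/2}$ with $K_j(0)>0$. Since \eqref{eq:Kj} holds for every $z$, we must have $\eta\ge b_jt/(2b_j+t)$. Writing $\rho=\sqrt\rho\sqrt\rho$, we also find
$$
 K_j(0)\le\sqrt{\lambda(s;b_j,0)\lambda(t;b_j,0)}\le[(1+b_js)(1+b_jt)]^{-1/4}.
$$
With \eqref{eq:psibounds}, these two facts give $K_j\le2\lambda(t/8;b_j,z_j)\big(\frac{1+b_jt}{1+b_js}\big)^{1/4}$.

We multiply the bounds over $j$, and use $\Lambda(t/8)\lesssim M/(t\ell(t))$ and $\frac{1+b_1t}{1+b_1s}\le\frac ts$. The result is
$$
 K(s,t)\lesssim\frac M{t\,\ell(t)}\Big(\frac ts\Big)^{1/4}\Big(\frac{1+b_2t}{1+b_2s}\Big)^{1/4},\qquad s\le t\le s_3 .
$$
On $(0,s_2]$, this gives $K\lesssim M\max\{s,t\}^{-3/4}\min\{s,t\}^{-1/4}$. The Schur test with the function $s^{-1/2}$ bounds the norm of this last kernel by $8M$. On $(s_2,s_3]$, it gives $K\lesssim M/(\sqrt{st}\,\ell(\max\{s,t\}))$. After the unitary change of variables $u=\ln(b_2s)>0$, this last kernel is dominated by $M/\max\{u,u'\}$ on $L^2(0,\infty)$. The Schur test with $u^{-1/2}$ bounds its norm by $4M$. Adding the contributions of the three intervals completes the proof.\qed

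\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

We keep the notation of the theorem and put $n=N-1$. We first optimize \eqref{eq:G} over the eigenvalues.

\begin{proposition}\label{prop:opt}
Let $b_1\ge\dots\ge b_r\ge0$, and $b_j=0$ for $j>r$. If $\sum_jb_j\le h^2$ and $b_r\le3h^2/N$, then $G_b(s)\lesssim\Delta\Theta$ for all $0<s\le1/\kappa$.
\end{proposition}

\begin{proof}
\emph{Case $r\le3$.} By \eqref{eq:psibounds}, the $j$th factor of the product in \eqref{eq:G} is comparable to $\sqrt{(1+b_j)/(1+b_js)}$, which is nondecreasing in $b_j$. Hence $G_b\lesssim\Delta g_r$, where
\begin{gather*}
 g_1(s)=\frac s{\sqrt{1+sh^2/N}},\qquad
 g_2(s)=\frac{s\ln(e+sh^2/N)}{\sqrt{(1+sh^2)(1+sh^2/N)}},\\
 g_3(s)=\frac{s\ln(e+sh^2)}{(1+sh^2)\sqrt{1+sh^2/N}} .
\end{gather*}
For $r\le2$, the function $g_r$ is increasing and $g_r(1/\kappa)=\Theta$. For $r=3$, let $s_*=1/(\kappa+h^2/N)$ and $y=1+sh^2/N$. Then $s\le ys_*$, so $\ln(e+sh^2)\le\ln(e+s_*h^2)+\ln y$. Since $\ln y\le\sqrt y$ and $s/(1+sh^2)\le1/(\kappa+h^2)$, we get $g_3(s)\le2\Theta$.

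\emph{Case $r\ge4$.} Let $k=r-1$, $\beta=h^2/k$ and $x_j=(1+b_j)/(1+\beta)$. We have $\sum_{j\le k}(1-x_j)\ge0$ and $\sqrt{1+b_r}\,(1+\beta)^{k/2}\lesssim\Delta$. Therefore
$$
 G_b(s)\lesssim\Delta\,s\ln(e+b_2s)\prod_{j=1}^kp_j,\qquad p_j=\sqrt{x_j}\,e^{(1-x_j)/2}\,e^{-\psi(b_j,s)}\le e^{-\psi(b_j,s)}\le1 .
$$
By \eqref{eq:psibounds}, $p_2\ln(e+b_2s)\lesssim1$. Also
$$
 2(1+b_js)\ge1+x_j(1+\beta)s\ge\min\{1,x_j\}(1+\beta s),
$$
which gives $p_j\lesssim(1+\beta s)^{-1/2}$. We use this for $j=1$ and $j=3$. With $Y=k^2\beta s/(1+\beta s)$, we obtain
\begin{equation}\label{eq:Y}
 G_b(s)\lesssim\frac{\Delta s}{1+\beta s}\prod_{j=4}^kp_j=\frac\Delta{kh^2}\,Y\prod_{j=4}^kp_j .
\end{equation}
In particular $G_b(s)\lesssim\Delta/\kappa$.

It remains to show that $Y\prod_{j\ge4}p_j\lesssim1$. We have $s\le h^2/N^2\le\beta/k$, so $Y\le\min\{k^2,k\beta^2\}$. If $b_j\le\beta/2$, then $1-x_j\ge\beta/(2+2\beta)$, and
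$$
 -\ln p_j\ge\tfrac14(1-x_j)^2\gtrsim\min\{1,\beta^2\}\ge\min\{\sqrt Y,Y\}/k .
$$
If $b_j\ge\beta/2$, then \eqref{eq:psi} and $s\le\beta$ give
$$
 -\ln p_j\ge\psi(\beta/2,s)\ge\frac\beta{4\sqrt{(1+\beta s)(1+\beta/s)}}\gtrsim\frac{\sqrt Y}k .
$$
There are $k-3$ factors, and $\sqrt Y\le k$. Hence $\prod_{j\ge4}p_j\lesssim e^{-c\min\{\sqrt Y,Y\}}$ for a universal $c>0$. So \eqref{eq:Y} also gives $G_b(s)\lesssim\Delta/(kh^2)$. Finally, $\min\{1/\kappa,1/(kh^2)\}\lesssim\Theta$.
\end{proof}

For $\mu\in\mathcal M(N,d,h)$, we translate so that $m=0$ and let $B=\frac1N\sum_im_im_i^\top$. Then $\Sigma=I_d+B$. All the components share the same sequence $b$, namely the eigenvalues of $B$. At most $r$ of these are nonzero, and their sum is at most $h^2$. Moreover,
\begin{equation}\label{eq:Gamma}
 \Gamma_i=\sup_{0<s\le1}G_b(s)\,e^{E_i(s)/2},\qquad E_i(s)=(1-s)\|m_i\|^2_{(B+sI_d)^{-1}} .
\end{equation}

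\paragraph{Lower bound.}
We use a harmonic frame. Consider the real Fourier basis of $\mathbb Z/n\mathbb Z$, which is orthonormal for the uniform probability:
$$
 1,\ \sqrt2\cos(2\pi i/n),\ \sqrt2\sin(2\pi i/n),\ \sqrt2\cos(4\pi i/n),\ \dots
$$
Its last element is $(-1)^i$ if $n$ is even. Let $v_i\in\R^{r-1}$ collect the values at $i$ of the first $r-1$ nonconstant elements. Then $\sum_iv_i=0$, $\frac1n\sum_iv_iv_i^\top=I_{r-1}$ and $\|v_i\|^2\le r$. In $\R^{r-1}\times\R\subset\R^d$, set
$$
 m_i=\Big(h\sqrt{\tfrac{1-n^{-2}}r}\;v_i\,,\,-\frac hn\Big)\quad(1\le i\le n),\qquad m_N=(0,h).
$$
These points have mean zero and norm at most $h$. The matrix $B$ has the eigenvalue $h^2/n$ in the direction of $m_N$, and the eigenvalue $(1-\frac1n)h^2/r$ on $\R^{r-1}$. Since $r\le n$, we get $\det(I_d+B)^{1/2}\ge e^{-1/2}\Delta$. For $s\le1/\kappa$,
$$
 E_N(s)=\frac{(1-s)n}{1+sn/h^2}\ge n-s\kappa\ge N-2 .
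$$
If $r\le3$, then \eqref{eq:psibounds} gives $G_b\asymp\Delta g_r$. We take $s=1/\kappa$ for $r\le2$ and $s=s_*$ for $r=3$, so that $g_r(s)\asymp\Theta$. If $r\ge4$, we take $s=\Theta$, so that $\sum_j\psi(b_j,s)\le\sum_j\sqrt{b_js}\le\sqrt{rh^2s}\le1$. In all cases $s\le1/\kappa$ and $G_b(s)\gtrsim\Delta\Theta$. Theorem~\ref{thm:mix} now gives $C(\mu)\gtrsim\Gamma_N/N\gtrsim e^{N/2}\Delta\Theta/N$. Linear test functions give $C(\mu)\ge1$, and the lower bound follows.

\paragraph{Upper bound.}
Let $\mu\in\mathcal M(N,d,h)$ be arbitrary, and rotate so that $B$ is diagonal. Adding up the components as in \eqref{eq:mix} can lose an unbounded factor. To avoid this, we show that the components which contribute most are far from each other.

\emph{Step 1: geometry of the means.}
Define $u_i\in\R^d$ by $u_{ij}=m_{ij}/\sqrt{b_j}$, with $0/0=0$. For $x$ in whitened coordinates, let $y_j=x_j\sqrt{b_j/(1+b_j)}$, so that $x\mapsto y$ is $1$-Lipschitz. By \eqref{eq:zOmega},
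\begin{equation}\label{eq:rhoi}
 \rho_i=\det(I_d+B)^{1/2}e^{\|u_i\|^2/2}e^{-V_i},\qquad
 V_i=\frac12\sum_j(1+b_j)(y_j-u_{ij})^2\ge\frac12\|y-u_i\|^2,
\end{equation}
and $e^{-V_i}$ has the form \eqref{eq:bump}. The $N\times N$ matrix $H_{il}=(1+u_i^\top u_l)/N$ is an orthogonal projection (the hat matrix of linear regression). Hence $\|u_i\|^2\le n$.

Call $i$ \emph{extreme} if $\|u_i\|^2\ge3n/4$. In that case $1-H_{ii}\le1/4$. If $i\ne l$ are both extreme, the positivity of $I_N-H$ gives $|H_{il}|\le1/4$, and so
\begin{equation}\label{eq:sep}
 \|u_i-u_l\|^2=N(H_{ii}+H_{ll}-2H_{il})\ge N .
\end{equation}
If an extreme index $i$ exists, then $b_r\|u_i\|^2\le\|m_i\|^2\le h^2$ gives $b_r\le3h^2/N$, and Proposition~\ref{prop:opt} applies to $b$.

\emph{Step 2: one extreme component.}
We claim that $\Gamma_i\lesssim1+e^{N/2}\Delta\Theta$ when $i$ is extreme. Since $B\succeq m_im_i^\top/N$ and $\|m_i\|\le h$,
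$$
 E_i(s)\le\frac{(1-s)N}{1+sN/h^2}=N-\frac{s\kappa}{1+sN/h^2}\le N-\frac12\min\{s\kappa,N\}.
$$
Proposition~\ref{prop:opt} then handles the range $s\le1/\kappa$ in \eqref{eq:Gamma}. Next, the monotonicity of $\psi$ gives
\begin{equation}\label{eq:scale}
 G_b(s)\le(s\kappa)^2G_b(1/\kappa),\qquad1/\kappa\le s\le1 .
\end{equation}
If $1/\kappa\le s\le\min\{1,h^2\}$, then $1\le s\kappa\le2N^2$, so $\min\{s\kappa,N\}\ge\sqrt{s\kappa/2}$. The decay of $e^{E_i(s)/2}$ therefore absorbs the factor $(s\kappa)^2$. In the remaining range, \eqref{eq:Lambdai} gives, for every index $i$, extreme or not,
\begin{equation}\label{eq:small}
 \Lambda_{\rho_i}(s)\le e^{h^2/2}e^{h^2/(2s)}\le e,\qquad h^2\le s\le1 .
\end{equation}
In that range $\ln(e+b_2s)\le2$, and the claim follows.

\emph{Step 3: the cores of the extreme components.}
Let $U_i=\{x:\|y-u_i\|\le\sqrt N/4\}$ if $i$ is extreme, and $U_i=\emptyset$ otherwise. For extreme $i$, let
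$$
 \chi_i=\min\big\{1,(2-4\|y-u_i\|/\sqrt N)_+\big\}.
$$
Each $\chi_i$ is $4$-Lipschitz and equals $1$ on $U_i$. The sets $\{\chi_i>0\}$ are disjoint by \eqref{eq:sep}, so $\sum_i\|\chi_if\|_*^2\lesssim\|f\|_*^2$. Also $\int_{U_i}f^2\rho_i\,\d\gamma\le T(\rho_i)\|\chi_if\|_*^2$. By \eqref{eq:TGamma} and Step 2,
\begin{equation}\label{eq:cores}
 T\Big(\sum_i\rho_i\one_{U_i}\Big)\lesssim1+e^{N/2}\Delta\Theta .
\end{equation}

\emph{Step 4: the remainders.}
Let $\tilde\rho_i=\rho_i(1-\one_{U_i})$. We claim that, for every $i$,
\begin{equation}\label{eq:rest}
 T(\tilde\rho_i)\lesssim1+e^{N/2}\Delta\Theta/N .
\end{equation}
If $i$ is extreme, then $V_i\ge N/32$ outside $U_i$. If it is not, then $\|u_i\|^2/2\le3N/8$. In both cases, \eqref{eq:rhoi} gives
\begin{equation}\label{eq:tail}
 \tilde\rho_i\le e^{31N/64}\det(I_d+B)^{1/2}e^{-V_i/2}.
\end{equation}

Suppose that $h\le1$. We bound the profile of $\tilde\rho_i$ by $\sup\tilde\rho_i$ for $s\le h^2$, and by \eqref{eq:small} for $s\ge h^2$. Then \eqref{eq:TA} gives $T(\tilde\rho_i)\lesssim h^2e^{31N/64}+1$. Since $\Delta\Theta\ge(\kappa+rh^2)^{-1}\ge h^2/(3N^2)$, this implies \eqref{eq:rest}.

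Suppose that $h\ge1$, so that $\kappa\le2N^2$. We apply Propositions~\ref{prop:profile} and~\ref{prop:bump} to $e^{-V_i/2}$, whose eigenvalues are $b_j/2$, and drop the terms containing $z_j$. By \eqref{eq:tail},
$$
 T(\tilde\rho_i)\lesssim e^{31N/64}\sup_{0<s\le1}\tilde G(s),\qquad
 \tilde G(s)=s\ln(e+b_2s)\prod_{j\le r}\sqrt{1+b_j}\,e^{-\psi(b_j/2,s)} .
$$
The function $\tilde G$ also satisfies \eqref{eq:scale}. The first expression in \eqref{eq:psi} shows that $e^{-\psi(b/2,s)}\le(1+s)e^{-\psi(b,s/2)}$. Since $r\le\kappa$, we deduce that $\tilde G(s)\lesssim G_b(s/2)$ for $s\le1/\kappa$. Let $b'$ be obtained from $b$ by dividing $b_r$ by $N$. Then $G_b\le N^{3/2}G_{b'}$, and Proposition~\ref{prop:opt} applies to $b'$. Altogether,
$$
 T(\tilde\rho_i)\lesssim e^{31N/64}\kappa^2N^{3/2}\Delta\Theta\lesssim e^{N/2}\Delta\Theta/N,
$$
which proves \eqref{eq:rest}.

Finally, \eqref{eq:CT}, \eqref{eq:cores} and \eqref{eq:rest} give
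$$
 C(\mu)\le\frac3N\,T\Big(\sum_i\rho_i\one_{U_i}\Big)+\frac3N\sum_{i=1}^NT(\tilde\rho_i)\lesssim1+\frac{e^{N/2}}N\Delta\Theta ,
$$
which is the upper bound in \eqref{eq:worst}.\qed

\end{document}
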